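# On the Number of Subgradients Needed in Outer Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Outer approximation may cycle on a convex nonsmooth MINLP problem if arbitrary subgradients are used. For polyhedral subdifferentials, a known remedy is to use all their vertices. This article asks how far a remedy of this kind, which inspects one subdifferential at a time and uses no dual information, extends to general convex functions. We assume that the subproblems are solved exactly and that the feasible ones satisfy Slater's condition.

With $n\le2$ continuous variables, three subgradients per function and integer assignment always suffice. For $n\ge3$ every such rule can fail to terminate. After a uniformly random linear perturbation of the objective, however, a suitable rule needs more than $N$ subgradients with probability $O(N^{-2/(n-2)})$. The exponent is optimal, so a finite mean can be guaranteed exactly when $n\le3$. For uniformly random subgradients the sharp exponent is $1/n$.

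If subgradients can be requested in adaptively chosen directions, the mean is $O(n\log(n/\sigma))$ for perturbations of size $\sigma$ and fixed condition constants. This order is optimal for small $\sigma$.

**Keywords:** Convex nonsmooth MINLP; Cycling; Finite termination; Outer approximation algorithm; Smoothed analysis; Subgradient

## 1 Introduction

Outer Approximation (OA) [9, 11] is one of the standard methods for convex Mixed-Integer NonLinear Programming (MINLP). For smooth problems it terminates finitely, because the linearizations at the solution of a continuous subproblem remove the corresponding integer assignment. Eronen, Mäkelä and Westerlund [10] showed that this fails when gradients are replaced by arbitrary subgradients. They repaired the method for functions whose subdifferentials are polytopes by adding a cut for every vertex.

Later work on general convex functions relies on dual information. Wei and Ali [19] and Wei, Liu and Zeng [20] use subgradients that satisfy the KKT conditions. Delfino and de Oliveira [6] combine OA with bundle methods, and Lubin et al. [13] use conic duality. For smooth problems, Tamm and Kronqvist [18] resolve cycling by linearizing at the solution of the master problem.

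The modification in [10] is different: the subgradients of a function are selected from its subdifferential alone. We call such a selection a *local rule*. In this paper we ask whether a local rule can work for all convex functions, and how many subgradients it needs.

Let $n$ be the number of continuous variables. Let $\nu$ be the number of visits to an integer assignment, when each visit adds one cut per function. Probabilities refer to a random linear perturbation of size $\sigma$. Under the assumptions of section 2 we prove the following.

- For $n\le2$ there is a local rule with $\nu\le3$, without any perturbation. For $n\ge3$ no local rule terminates on all problems.
- For $n\ge3$ the best tail bound that a local rule can guarantee is $\mathbb P(\nu>N)=O(N^{-2/(n-2)})$.
- Uniformly random subgradients guarantee $\mathbb P(\nu>N)=O(N^{-1/n})$, and no better.
- Subgradients in adaptively chosen directions give an exponential tail, and a mean of optimal order for small $\sigma$ and fixed condition constants.

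Almost sure termination is closely related to the generic nondegeneracy theorem of Drusvyatskiy and Lewis [7], which gives no rates. Accuracy certificates [14] give bounds that grow as the tolerance tends to zero, whereas here the perturbed problem is solved exactly. We count subgradients only, and not the arithmetic needed to select them.

Section 2 states the problem and collects some convex geometry. Section 3 gives the algorithm and a criterion for removing an assignment. Local rules are treated in section 4 and directional rules in section 5. Section 6 returns to the counterexample of [10], and section 7 concludes.

## 2 The optimization problem

We consider the problem

$$\begin{array}{ll}\min & g_0(x,y):=f(x,y)-c^Tx\\ \text{s.t.} & g_j(x,y)\le0,\quad j=1,\dots,J,\\ & x\in X,\ y\in Y.\end{array}\tag{$P_c$}$$

Here $f,g_1,\dots,g_J:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are convex, $X$ is a nonempty polytope and $Y\subset\mathbb Z^m$ is finite. The vector $c$ lies in the closed Euclidean ball $B(0,\sigma)$, where $0<\sigma\le1$. In all probabilistic statements $c$ is uniformly distributed in this ball.

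Let $\psi(y)=\min_{x\in X}\max_{j\ge1}g_j(x,y)$. We assume that $\psi(y)\ne0$ for all $y\in Y$, which is Slater's condition for the feasible subproblems. An assignment $y$ is called *feasible* if $\psi(y)<0$ and *infeasible* otherwise.

Let $L\ge1$ bound the norms of all subgradients of $f(\cdot,y)$ and $g_j(\cdot,y)$, $j\ge1$, at points of $X$, for all $y\in Y$. Let $D>0$ bound the diameter of $X$, and choose $\delta\in(0,LD]$ with $|\psi(y)|\ge\delta$ on $Y$. Put

$$\kappa=\frac{LD}{\delta},\qquad A=\frac{7n(n+1)\kappa^2L}{\sigma}.$$

We call $L$ and $\kappa$ the condition constants. The rules below do not need to know them. A solution of $(P_c)$ is $\sigma D$-optimal in $(P_0)$.

The symbols $C_n$ and $\gamma_n$ denote positive constants that depend only on $n$ and may change from line to line. For a nonempty compact set $K$ we write $h_K(d)=\max_{p\in K}p^Td$ and $w_K(d)=h_K(d)+h_K(-d)$.

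**Definition 2.1.** Let $K$ be compact and convex, and let $t\ge0$. A point $v$ is *$t$-deep* in $K$ if
$$h_K(d)-v^Td\ge t\,w_K(d)\quad\text{for all }d.$$
A nonempty compact set $Q\subset K$ is a *$t$-kernel* of $K$ if $h_K-h_Q\le t\,w_K$.

Kernels come from computational geometry [1]. Both notions are affinely invariant.

**Lemma 2.1.**

(a) A $t$-deep point of $K$ lies in the convex hull of every $t$-kernel of $K$.

(b) If $s\in K$ and $0\le t\le1$, then $(1-t)K+ts$ is a $t$-kernel of $K$. If $s$ is $t'$-deep, then every point of this set is $tt'$-deep.

(c) If $Q_i$ is a $t$-kernel of $K_i$ for finitely many $i$, then $\sum Q_i$ is a $t$-kernel of $\sum K_i$, and $\operatorname{conv}\bigcup Q_i$ is a $t$-kernel of $\operatorname{conv}\bigcup K_i$.

*Proof:* In (a) we have $v^Td\le h_Q(d)$ for all $d$. Part (b) follows by substitution. In (c), support functions and widths are additive under sums. The support function of a union is the maximum of the support functions, and its width is at least that of each member. □

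**Lemma 2.2.** Let $K$ be a compact convex set of dimension $k$ with centroid $s$.

(a) The point $s$ is $1/(k+1)$-deep in $K$. In particular, if $\ell^Tp\ge0$ on $K$, then $\ell^Tp\le(k+1)\ell^Ts$ on $K$.

(b) A halfspace of $\operatorname{aff}K$ with $s$ on its boundary contains at most the fraction $1-1/e$ of the volume of $K$.

(c) If $k\ge1$, then $B(0,1)\subset K\subset B(0,k)$ in suitable affine coordinates on $\operatorname{aff}K$.

*Proof:* These are the theorems of Minkowski and Radon [17], Grünbaum [12] and John [17]. □

**Lemma 2.3.** A compact convex set $K$ of dimension $k\ge2$ contains a sequence whose first $N$ terms form a $C_kN^{-2/(k-1)}$-kernel for every $N$.

*Proof:* We use the argument of [4, 8]. Take the coordinates of lemma 2.2(c). On the sphere of radius $2k$ choose $z_1,z_2,\dots$, each as far as possible from its predecessors. The first $N$ points form an $r$-net with $r\le C_kN^{-1/(k-1)}$. Let $p_i$ be the projection of $z_i$ onto $K$.

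Given a unit vector $d$, let $a$ maximize $d^Ta$ over $K$. Let $z=a+td$, $t\ge k$, lie on the sphere, and choose $i\le N$ with $\|z-z_i\|\le r$. Since $(z_i-p_i)^T(a-p_i)\le0$,
$$t\,d^T(a-p_i)\le(z-z_i)^T(a-p_i)-\|a-p_i\|^2\le r^2/4 .$$
The claim follows because $w_K(d)\ge2$. □

If $k\le1$, the endpoints of $K$ form a $0$-kernel.

## 3 Outer approximation with repeated assignments

For feasible $y$, let $x^y$ solve $(P_c)$ with $y$ fixed. For infeasible $y$, let $x^y$ attain $\psi(y)$. The following is the method of [11], except that a repeated assignment receives new subgradients.

**Algorithm 3.1.**

*Step 0.* Choose $y\in Y$ and set $UBD=\infty$.

*Step 1.* If $y$ is new, compute and store $x^y$. If $y$ is feasible and $g_0(x^y,y)<UBD$, record $(x^y,y)$ and set $UBD=g_0(x^y,y)$.

*Step 2.* For $j=0,\dots,J$, select a subgradient of $g_j$ at $(x^y,y)$ and form the corresponding linearization $l_j$. Add the cuts $l_0\le\mu$ and $l_j\le0$, $j\ge1$.

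*Step 3.* Minimize $\mu$ over $X\times Y\times\mathbb R$ subject to all cuts and $\mu<UBD$. If this master problem is infeasible, stop. Otherwise let $y$ be the integer part of its solution and go to step 1.

All cuts are valid. Hence, if the algorithm stops, the last recorded point is optimal, or no point was recorded and $(P_c)$ is infeasible. Let $\nu_y$ be the number of *visits* to $y$, that is, executions of step 2 with this assignment. The total number of iterations is $\sum_y\nu_y$.

Fix $y$, and let $K_j\subset\mathbb R^n$ be the subdifferential of $g_j(\cdot,y)$ at $x^y$. Its elements are exactly the $x$-parts of the subgradients of $g_j$ at $(x^y,y)$ [19, Propositions 2.1 and 2.3]. The $y$-parts play no role below. Let $P_j\subset K_j$ consist of the points selected so far.

For feasible $y$, let $I$ consist of $0$ and the indices of the constraints active at $x^y$. For infeasible $y$, let $I=\{j\ge1\mid g_j(x^y,y)=\psi(y)\}$.

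Suppose that $(x,y,\mu)$ is feasible in the master problem. Then $d=x-x^y$ satisfies $\|d\|\le D$, and $\eta^Td\le0$ for all $\eta$ in the normal cone $N_X(x^y)$. Moreover, for $j\in I$ and $p\in\operatorname{conv}P_j$,

$$\begin{array}{ll}p^Td\le0,\ \text{strictly if }j=0,&\text{when $y$ is feasible},\\ p^Td\le-\delta,&\text{when $y$ is infeasible}.\end{array}\tag{1}$$

A vector $d\in X-x^y$ satisfying (1) is called a *survivor*. If there is none, $y$ is not visited again.

The next lemma is a quantitative form of generic nondegeneracy [7]. Its proof uses polyhedral approximation in the manner familiar from optimal transport; compare the work of Caravenna and Daneri [5] on the faces of a convex function.

**Lemma 3.1.** Let $\varphi:\mathbb R^n\to\mathbb R$ be convex. Suppose that for every $c\in B(0,\sigma)$ there is a point $x(c)$ with $c\in\partial\varphi(x(c))\subset B(0,R)$. Then for $t>0$
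$$\mathbb P\big(c\text{ is not $t$-deep in }\partial\varphi(x(c))\big)\le n(n+1)Rt/\sigma .$$

*Proof:* Put $\epsilon=(n+1)t$. We have $R\ge\sigma$ and may assume $\epsilon R<\sigma$. The conjugate $\varphi^*$ is finite on $B(0,\sigma)$, so it is differentiable on a subset $\Omega$ of full measure. For $c\in\Omega$, the point $x(c)=\nabla\varphi^*(c)$ is the unique maximizer of $c^Tx-\varphi(x)$, and $x(\cdot)$ is continuous on $\Omega$.

Let $s(c)$ be the centroid of $\partial\varphi(x(c))$. This is a Borel map, since the subdifferential is Borel and the centroid is continuous on convex sets of each fixed dimension. Put $r=(\sigma-\epsilon R)/(1-\epsilon)\le\sigma$. By Lusin's theorem, there are compact sets $E\subset\Omega\cap B(0,r)$, of volume arbitrarily close to that of $B(0,r)$, on which $s$ is continuous. Define
$$T(c)=(1-\epsilon)c+\epsilon s(c).$$

Then $T(E)\subset B(0,\sigma)$. By lemmas 2.1(b) and 2.2(a), $T(c)$ is $t$-deep in $\partial\varphi(x(c))$. If $T(c)\in\Omega$, then $x(T(c))=x(c)$. It is therefore enough to prove
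$$\operatorname{vol}T(E)\ge(1-\epsilon)^n\operatorname{vol}E.\tag{2}$$
Indeed, the probability of being $t$-deep is then at least $(1-\epsilon R/\sigma)^n\ge1-n\epsilon R/\sigma$.

Let $(c_i)$ be dense in $E$ and put $x_i=x(c_i)$. For $i\le k$ consider the polyhedra
$$V_i^k=\{v\mid v^Tx_i-\varphi(x_i)\ge v^Tx_j-\varphi(x_j),\ j\le k\},$$
keeping one index for each distinct point $x_i$. They cover $\mathbb R^n$ and overlap in null sets. Also $s(c_i)\in\partial\varphi(x_i)\subset V_i^k$. Thus the $i$th member of the union
$$E_k=\bigcup_i\big((1-\epsilon)(E\cap V_i^k)+\epsilon s(c_i)\big)$$
lies in $V_i^k$, and $\operatorname{vol}E_k=(1-\epsilon)^n\operatorname{vol}E$.

We claim that every open set $U\supset T(E)$ contains $E_k$ for large $k$. Otherwise, along a subsequence, there are $v_k\in E\cap V^k_{i_k}$ with $(1-\epsilon)v_k+\epsilon s(c_{i_k})\notin U$, $v_k\to v\in E$ and $c_{i_k}\to c'\in E$. Passing to the limit gives
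$$v^Tx(c')-\varphi(x(c'))\ge v^Tx_j-\varphi(x_j)\quad\text{for every }j.$$
By density, the same holds with $x(v)$ in place of $x_j$. Uniqueness gives $x(c')=x(v)$, and so $s(c')=s(v)$. The points outside $U$ thus converge to $T(v)\in U$, a contradiction. Outer regularity of the volume now gives (2). □

For feasible $y$ define
$$M=\operatorname{conv}\Big(\{0\}\cup\bigcup_{j\in I\setminus\{0\}}K_j\Big),\qquad Z=N_X(x^y)\cap B(0,1),\qquad G=K_0+2\kappa M+4\kappa LZ .$$
The *margin* $\tau_y$ is the largest $t\in[0,1/2]$ such that $0$ is $t$-deep in $G$. For infeasible $y$ put $\tau_y=1/(4\kappa^2)$.

**Lemma 3.2.** The margin is defined for every $c\in B(0,\sigma)$, and $\mathbb P(\tau_y<t)\le At$ for all $t>0$.

*Proof:* For infeasible $y$ we have $\tau_y\ge1/A$, which suffices. Let $y$ be feasible. The KKT conditions give
$$0=a_0+\sum_{j\in I\setminus\{0\}}\lambda_ja_j+\eta,\qquad a_j\in K_j,\quad\lambda_j\ge0,\quad\eta\in N_X(x^y).$$
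Take the inner product with $\hat x-x^y$, where $\hat x$ attains $\psi(y)$. Since $\|a_0\|\le2L$, we obtain $\delta\sum\lambda_j\le2LD$. Hence $\sum\lambda_j\le2\kappa$ and $\|\eta\|\le4\kappa L$, so $0\in G$.

The set $G+c$ is the subdifferential at $x^y$ of the function
$$\varphi(x)=f(x,y)+2\kappa\max\{0,g_1(x,y),\dots,g_J(x,y)\}+4\kappa L\operatorname{dist}(x,X),$$
which does not depend on $c$. Lemma 3.1 applies with $R=7\kappa L$. □

**Lemma 3.3.** Let $s_j\in K_j$, $j\in I$, be arbitrary. There are a set $I'\subset I$ with $|I'|\le n+1$ and points
$$q_j\in Q_j:=(1-\tau_y)K_j+\tau_ys_j,\qquad j\in I',$$
with the following property. Suppose that $q_j=\alpha_jp_j$ for each $j\in I'$, where $p_j\in\operatorname{conv}P_j$ and $\alpha_j>0$, and where $\alpha_j\ge1/\kappa$ if $y$ is infeasible. Then there is no survivor.

*Proof:* Let $y$ be feasible. By lemma 2.1, replacing each $K_j$ by $Q_j$ in the definition of $G$ gives a convex $\tau_y$-kernel of $G$, and this kernel contains $0$. Thus
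$$0=q_0+\sum_{j\in I\setminus\{0\}}\lambda_jq_j+\eta$$
with $q_j\in Q_j$, $\lambda_j\ge0$ and $\eta\in N_X(x^y)$. By Carathéodory's theorem we may assume that at most $n$ multipliers are positive. Let $I'$ consist of their indices and $0$. By (1), a survivor would have a negative inner product with the right-hand side, which is impossible.

Let $y$ be infeasible. The optimality of $x^y$ and Carathéodory's theorem give
$$0=\sum_{j\in I'}\lambda_ja_j+\eta,\qquad a_j\in K_j,\quad\lambda_j\ge0,\quad\sum\lambda_j=1,\quad\eta\in N_X(x^y),\tag{3}$$
with $|I'|\le n+1$. Put $q_j=(1-\tau_y)a_j+\tau_ys_j$. A survivor $d$ would satisfy
$$a_j^Td\le q_j^Td+2\tau_yLD\le-\frac\delta\kappa+\frac\delta{2\kappa}<0$$
for all $j\in I'$, contradicting (3). □

## 4 Local rules

**Definition 4.1.** A *local rule* assigns to each nonempty compact convex set $K\subset\mathbb R^n$ a possibly random sequence in $K$. At the $N$th visit to $y$, step 2 selects the $N$th term of the sequence assigned to $K_j$.

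The modification in [10] corresponds to listing the vertices of a polytope.

### 4.1 A rule based on cones

Lemma 3.3 allows positive multiples, so it is enough to approximate the cone generated by $K$. This saves one dimension, provided that the cone is cut by a suitable hyperplane.

**Lemma 4.1.** Let $K\subset\mathbb R^n$ be compact and convex with centroid $s$, and let $0\notin K$. There is a vector $\ell$ with $\ell^Tp>0$ on $K$ such that the compact convex set $S=\{p/\ell^Tp\mid p\in K\}$ has the following property. For $0\le\tau\le1$ and $q\in(1-\tau)K+\tau s$, the point $q/\ell^Tq$ is $\tau/(n(n+1))$-deep in $S$.

*Proof:* The cone $\Gamma$ generated by $K$ is closed and pointed, and $s$ is an interior point of $\Gamma$ in $V=\operatorname{span}K$. Hence
$$S^*=\{\ell'\in V\mid \ell'^Ts=1,\ \ell'^Tv\ge0\text{ for all }v\in\Gamma\}$$
is a nonempty compact convex set of dimension at most $n-1$. Moreover, $\Gamma$ consists of the $v\in V$ with $\ell'^Tv\ge0$ for all $\ell'\in S^*$.

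Let $\ell$ be the centroid of $S^*$. Lemma 2.2(a) gives
$$0\le\ell'^Tv\le n\,\ell^Tv\qquad(\ell'\in S^*,\ v\in\Gamma).\tag{4}$$
Since $\Gamma$ is pointed, $\ell$ is positive on $\Gamma\setminus\{0\}$. Thus $S=\{v\in\Gamma\mid\ell^Tv=1\}$.

For $v\in S$, inequality (4) shows that $ns-v\in\Gamma$, and so $ns-v\in(n-1)S$. Consequently $ns^Td+h_S(-d)\le(n-1)h_S(d)$ for all $d$. This says that $s$ is $1/n$-deep in $S$.

Let $q=(1-\tau)a+\tau s$ with $a\in K$. Lemma 2.2(a), now applied to $K$, gives $\ell^Tq\le n+1$. Therefore
$$\frac q{\ell^Tq}=(1-\beta)\frac a{\ell^Ta}+\beta s,\qquad\beta=\frac\tau{\ell^Tq}\ge\frac\tau{n+1},$$
and lemma 2.1(b) completes the proof. □

The *conic rule* first selects the point of least norm in $K$. If $0\in K$, this point is repeated. Otherwise the rule takes the sequence of lemma 2.3 in $S$, or the endpoints of $S$ if $\dim S\le1$. For each term it selects a point of $K$ on the same ray.

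**Theorem 4.1.** Let algorithm 3.1 use the conic rule.

(a) If $n\le2$, then $\nu_y\le3$ for every $y$ and every $c$, including $c=0$.

(b) If $n\ge3$, then for all $y$ and $N\ge1$
$$\mathbb P(\nu_y>N)\le C_nA\,N^{-2/(n-2)} .$$
In particular, the algorithm terminates for almost every $c$, and for $n=3$ the expected number of iterations is finite.

*Proof:* Let $y$ be feasible. Slater's condition gives $0\notin K_j$ for $j\in I\setminus\{0\}$. If $0\in K_0$, then by (1) the first visit leaves no survivor. Let $y$ be infeasible. If some $K_j$, $j\in I$, contains a point of norm less than $\delta/D$, then again the first visit leaves no survivor.

In the remaining cases, lemma 4.1 gives a vector $\ell_j$ and a set $S_j$ for each $j\in I$. Apply lemma 3.3 with $s_j$ the centroid of $K_j$. After $N+1$ visits, the points $p/\ell_j^Tp$, $p\in P_j$, form an $\epsilon_N$-kernel of $S_j$. Since $\dim S_j\le n-1$, we may take $\epsilon_2=0$ if $n\le2$, and $\epsilon_N=C_nN^{-2/(n-2)}$ if $n\ge3$.

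Suppose that $\tau_y\ge n(n+1)\epsilon_N$. Lemmas 4.1 and 2.1(a) then give $q_j=\alpha_jp_j$ with $\alpha_j>0$ and $p_j\in\operatorname{conv}P_j$. For infeasible $y$ we also have
$$\alpha_j=\|q_j\|/\|p_j\|\ge\delta/(DL)=1/\kappa .$$
Hence $\nu_y\le N+1$. This proves (a), and (b) follows from lemma 3.2. □

### 4.2 Counterexample

Next we show that no local rule has a better exponent. Let $n\ge3$ and write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$. Consider the problem

$$\begin{array}{ll}\min&\|x\|^2-c^Tx\\ \text{s.t.}&\|u\|-t+\|x\|^2\le0,\\ &x\in[-1,1]^n,\ y\in\{0\}.\end{array}\tag{5}$$

Slater's condition holds at $(u,t)=(0,1/2)$.

**Theorem 4.2.** Let $n\ge3$, and apply algorithm 3.1 to (5) with any local rule.

(a) There are vectors $c\in B(0,\sigma)$ for which, with probability one, the algorithm never stops.

(b) For random $c$ we have $\mathbb P(\nu_y>N)\ge\gamma_nN^{-2/(n-2)}$ for all $N\ge1$. In particular, $\mathbb E\nu_y=\infty$ if $n\ge4$.

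Both statements remain true if finitely many linearizations at points $x\ne x^y$ are added in each iteration.

*Proof:* Let $c=r(v,-1)$ with $r>0$ and $\|v\|\le1$. Feasible points satisfy $-c^Tx=r(t-v^Tu)\ge0$, so $x^y=0$ and $UBD=0$. We have
$$K_0=\{-c\},\qquad K_1=\{(p,-1)\mid\|p\|\le1\}.$$
The sequence $(p_i,-1)$ assigned to $K_1$ is independent of $c$.

If $v\notin\operatorname{conv}\{p_1,\dots,p_N\}$, there is a vector $u$ with $t:=\max_{i\le N}p_i^Tu<v^Tu$. A small positive multiple $x$ of $(u,t)$, together with $\mu=-c^Tx<0$, is then feasible in the master problem. Hence $\nu_y>N$. Linearizations at other points do not change this, because by strict convexity they hold strictly at $(x,\mu)=(0,0)$.

A unit vector $v$ belongs to $\operatorname{conv}\{p_1,\dots,p_N\}$ only if it is one of the $p_i$. Only countably many vectors occur in the sequence with positive probability, while the unit sphere of $\mathbb R^{n-1}$ is uncountable. This proves (a).

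For (b), note that on the event that the last coordinate of $c$ is negative, $v$ has a density that is at least $\gamma_n$ on the unit ball. Let $0<h<1$ and $1-h\le\|v\|\le1$. If $v\in\operatorname{conv}\{p_1,\dots,p_N\}$, then $p_i^Tv/\|v\|\ge1-h$ for some $i$, and so
$$\big\|v/\|v\|-p_i\big\|^2\le2h .$$
The directions with this property occupy at most the fraction $C_nNh^{(n-2)/2}$ of the sphere. For $h$ equal to a small multiple of $N^{-2/(n-2)}$, this fraction is at most $1/2$. The shell $1-h\le\|v\|\le1$ occupies at least the fraction $h$ of the ball, and (b) follows. □

Thus a local rule can guarantee a finite mean on every problem if and only if $n\le3$. The last assertion of the theorem also shows that cuts at the master solution, which resolve cycling in the smooth setting of [18], do not restore exact termination here.

### 4.3 Random subgradients

The *uniform rule* selects independent points uniformly distributed in $K$ with respect to the volume of $\operatorname{aff}K$. The exponent below is the one known for the mean width of random polytopes in a polytope [16].

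**Theorem 4.3.** With the uniform rule,
$$\mathbb P(\nu_y>N)\le6nA\,N^{-1/n}$$
for all $y$ and $N\ge1$. For every $n\ge1$ there is a piecewise linear problem with $\mathbb P(\nu_y>N)\ge\gamma_nN^{-1/n}$, and hence with $\mathbb E\nu_y=\infty$.

*Proof:* Condition on $c$, write $\tau=\tau_y$, and draw all samples in advance. Apply lemma 3.3 with $s_j$ the center of the balls in lemma 2.2(c). If $K_j$ is a single point, one sample suffices.

Otherwise let $k=\dim K_j$. In the coordinates of lemma 2.2(c) we have $B(q_j,\tau)\subset K_j$. Each of the $2^k$ orthants with apex $q_j$ therefore has probability at least $(\tau/2k)^k\ge(\tau/2n)^n$. If every orthant contains a sample, then $q_j\in\operatorname{conv}P_j$. Since $(n+1)2^n\le4^n$,
$$\mathbb P(\nu_y>N\mid c)\le\chi(\tau):=\min\{1,\,4^n\exp(-N(\tau/2n)^n)\}.$$
The function $\chi$ is nonincreasing, so lemma 3.2 gives
$$\mathbb E\chi(\tau_y)\le A\int_0^\infty\chi(t)\,dt=2nAN^{-1/n}\int_0^\infty\min\{1,4^ne^{-z^n}\}\,dz .$$
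The last integral is at most $3$, because $4^ne^{-z^n}\le e^{2-z}$ for $z\ge2$.

For the lower bound take $Y=\{0\}$, $g_1\equiv-1$ and
$$f(x)=\max\{0,x_1,\dots,x_n\}-x_1,\qquad X=[0,1]\times[-1,0]^{n-1}.$$
The function $f$ vanishes on $X$. If $c_1<0$ and $c_2,\dots,c_n>0$, then $x^y=0$ and
$$K_0=\operatorname{conv}\{0,e_1,\dots,e_n\}-e_1-c .$$
A uniform point $p\in K_0$ has $p^Te_1\ge0$ with probability $|c_1|^n$. Until such a point is drawn, $x=e_1$ is feasible in the master problem. If in addition $|c_1|\le(2N)^{-1/n}$, then $\nu_y>N$ with conditional probability at least $1/2$. These conditions on $c$ hold with probability at least $\gamma_nN^{-1/n}$. □

## 5 Directional rules

**Definition 5.1.** A *subgradient in the direction* $d\in\mathbb R^n$ is a subgradient whose $x$-part maximizes $p^Td$ over $K_j$. A *directional rule* chooses one direction at each visit and receives such a subgradient for every $j$. It knows $X$, $x^y$ and the function values at $(x^y,y)$, and has no other access to the sets $K_j$.

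For feasible $y$ put
$$H=\operatorname{conv}\Big(Z\cup\bigcup_{j\in I}K_j\Big),\qquad V=\operatorname{span}H .$$
A visit with direction $d$ yields a maximizer $p(d)$ of $p^Td$ over $H$. It is either one of the selected subgradients or a point of the known set $Z$. By (1), every later survivor has a nonpositive inner product with $p(d)$. No survivor is orthogonal to $V$, because (1) is strict for $j=0$.

For infeasible $y$, let $p(d)$ maximize $p^Td$ among the subgradients received for $j\in I$.

**Lemma 5.1.** For feasible $y$, the origin is $(\tau_y/A)$-deep in $H$.

*Proof:* The sets $G$, $M$, $Z$ and $H$ contain $0$. Since $K_0,M,Z\subset H$,
$$h_G\le(1+2\kappa+4\kappa L)h_H\le7\kappa L\,h_H .$$
Further, $h_{K_0}\le h_G\le w_G$, $h_M\le w_M\le w_G$ and $h_Z\le w_Z\le w_G$. Hence $h_H\le w_G$ and $w_H\le2w_G$. Combining these with $h_G\ge\tau_yw_G$ gives $h_H\ge\tau_yw_H/(14\kappa L)$. Finally, $14\kappa L\le A$. □

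### 5.1 A rule based on centroids

The following rule applies the center of gravity method [15] to the possible survivors. Since $H$ may be arbitrarily thin, step 1 first adapts the coordinates to it by a greedy construction like that of [2].

**Algorithm 5.1** (directions for a fixed $y$).

*Step 0.* If $y$ is infeasible, put $\Delta_0=X-x^y$ and go to step 3.

*Step 1.* For $i=1,\dots,n$, choose $d_i\ne0$ orthogonal to $v_1,\dots,v_{i-1}$, and use $d_i$ and $-d_i$ in two visits. If $h_H(d_i)=h_H(-d_i)=0$, put $v_i=d_i$. Otherwise let $v_i$ be the one of $p(d_i)$ and $p(-d_i)$ with the larger value of $|d_i^Tp|$.

*Step 2.* Let $b_1,\dots,b_k$ be the vectors $v_i$ obtained in the second case, in order. Put
$$\Delta_0=\Big\{d\in\operatorname{span}\{b_1,\dots,b_k\}\ \Big|\ |b_i^Td|\le3k\text{ for all }i,\ \sum_ib_i^Td\le-k\Big\}.$$

*Step 3.* At the $i$th further visit, use the centroid $z_i$ of $\Delta_{i-1}$ as the direction. With $p_i=p(z_i)$, put
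$$\Delta_i=\{d\in\Delta_{i-1}\mid p_i^Td\le p_i^Tz_i\}.$$

**Theorem 5.1.** If algorithm 5.1 supplies the directions, then $\nu_y\le3n\big(1+\ln(A^2/\tau_y)\big)$ whenever $\tau_y>0$. Consequently,
$$\mathbb P(\nu_y>N)\le eA^3e^{-N/(3n)},\qquad\mathbb E\nu_y\le12n\ln A .$$

*Proof:* Suppose that a survivor $\bar d$ exists after $N\ge1$ visits of step 3. We bound $N$, using $\ln(e/(e-1))>1/3$.

Let $y$ be infeasible. By (3) we have $p_i^Tz_i\ge0$, while $p_i^T\bar d\le-\delta$. Hence $d\mapsto p_i^Td$ is not constant on $\operatorname{aff}\Delta_0$. Since $LD/\kappa=\delta$,
$$\bar d+\kappa^{-1}(\Delta_0-\bar d)\subset\Delta_N .$$
Lemma 2.2(b) gives $\kappa^{-n}\le(1-1/e)^N$, so $N\le3n\ln\kappa$.

Let $y$ be feasible and put $\theta=\tau_y/A$. The vectors $v_1,\dots,v_n$ are linearly independent, because $d_i^Tv_i\ne0$ and $d_i^Tv_l=0$ for $l<i$. Those from the first case are orthogonal to $V$, and the others lie in $H$. Thus $b_1,\dots,b_k$ is a basis of $V$.

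Replace $\bar d$ by its projection onto $V$, which is nonzero. As all $b_i^T\bar d\le0$, we can scale it so that $\sum b_i^T\bar d=-2k$. Let
$$W=\{d\in V\mid|p^Td|\le1\text{ for all }p\in H\}.$$
Then $\bar d+\theta W\subset\Delta_0$. Each $z\in\Delta_0$ has $b_i^Tz\le-1$ for some $i$, so $w_H(z)\ge1$. Lemma 5.1 therefore gives $p_i^Tz_i\ge\theta$. Since $p_i^T\bar d\le0$, we conclude that
$$\bar d+\theta W\subset\Delta_N .$$

We measure volume in the coordinates $b_1^Td,\dots,b_k^Td$. Take the direction that produced $b_i$, project it onto $V$, and scale it to a vector $\hat d_i$ with $b_i^T\hat d_i=1$. By step 1, $\pm\hat d_i\in W$ and $b_l^T\hat d_i=0$ for $l<i$. Hence $\operatorname{vol}W\ge2^k/k!\ge(2/k)^k$. Lemma 2.2(b) gives
$$(2\theta/k)^k\le(1-1/e)^N(6k)^k ,$$
and so $N\le3n\ln(3n^2/\theta)\le3n\ln(A^2/\tau_y)$.

In both cases $\nu_y\le2n+1+3n\ln(A^2/\tau_y)$, which proves the first claim. Lemma 3.2 gives the tail bound and also $\mathbb E\ln(1/\tau_y)\le1+\ln A$. The bound on the mean follows because $\ln A\ge2$. □

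These directions do not depend on the master solutions. The visits to $y$ can therefore be made consecutively, with a linear program testing for survivors. Then at most $|Y|$ mixed-integer problems are solved.

### 5.2 A lower bound

We adapt the construction of Nemirovski and Yudin [15], in the string guessing form of Braun, Guzmán and Pokutta [3]. In our setting the minimizer is already known, and only the cuts that certify it have to be found.

**Theorem 5.2.** Let $n\ge2$ and suppose that
$$\Lambda:=\Big\lfloor\log_{16}\frac1{7\sigma\sqrt n}\Big\rfloor\ge1 .$$
For every possibly randomized directional rule there is a problem with $|Y|=1$ and $L=\kappa=1$, together with a choice of directional subgradients, such that $\mathbb E\nu_y\ge(n-1)\Lambda/2$.

*Proof:* Write $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$, and take $X=[-1,1]^n$ and $g_1\equiv-2\sqrt n$. Let $\omega^1,\dots,\omega^\Lambda\in\{-1,1\}^{n-1}$ have independent uniform entries. Put $r_l=4^{-l}$, $a^0=0$ and $a^l=a^{l-1}+r_l\omega^l$. Define
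$$\Phi_{l,i}(x)=r_l\big(|u_i-ta_i^l|-tr_l/2\big),\qquad f(x)=\max\Big\{\sigma\|x\|,\ \max_{l,i}\Phi_{l,i}(x)\Big\}.$$
Each $\Phi_{l,i}$ is the maximum of two linear functions, called *pieces*. The function $f$ is sublinear and $1$-Lipschitz, so we may take $L=\kappa=1$. For $\|c\|<\sigma$ we have $x^y=0$. The gradient of a piece that attains $f(d)$ is a subgradient of $f$ at $0$ in the direction $d$.

Given $d=(u,t)$, we read the signs $\omega^l_i$ level by level, starting with $l=1$. On level $l$ put $v=u-ta^{l-1}$, and read the signs in order of decreasing $|v_i|$, breaking ties by index. The reading *stops* at the first sign with $t\omega_i^lv_i\le0$.

Suppose that it stops at $(l,i)$. Then $|u_i-ta_i^l|=|v_i|+|t|r_l$, and no unread index on this level gives a larger value. Thus $\rho=\|u-ta^l\|_\infty$ is attained at an index that has been read, and $\rho\ge|t|r_l$. The corresponding function $\Phi$ is the largest on level $l$, and its value is at least $r_l\rho/2$. On the other hand, for $k>l$,
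$$\Phi_{k,j}(d)\le\frac{r_l}4\Big(\rho+\frac{|t|r_l}3+\frac{|t|r_l}8\Big)\le\frac{r_l\rho}2 .$$
Since $7\sigma\sqrt n\le r_l^2$, we also have
$$\sigma\|d\|\le\sigma\sqrt n\,(\rho+|t|)\le\frac{2\sigma\sqrt n\,\rho}{r_l}\le\frac{r_l\rho}2 .$$
Hence $f(d)$ is attained by a piece determined by the signs that were read. We return the gradient of the first such piece, minus $c$. If the reading does not stop, we return any subgradient in the direction $d$.

At $\bar x=(a^\Lambda,1)\in X$ we have
$$\Phi_{l,i}(\bar x)\le r_l\Big(\frac{r_l}3-\frac{r_l}2\Big)\le-\frac{r_\Lambda^2}6<-\sigma\sqrt n\le c^T\bar x .$$
Thus the master problem remains feasible as long as every reading stops. Before termination, all $(n-1)\Lambda$ signs must therefore have been read.

We may assume that the algorithm terminates almost surely. A sign read for the first time is independent of all earlier information, so it causes a stop with probability at least $1/2$. Each visit contains at most one stop. The mean of $\nu_y$ is thus at least $(n-1)\Lambda/2$, and the same holds for some fixed choice of the signs. □

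For $L=\kappa=1$, $n\ge2$ and $\sigma\le10^{-5}/n$, theorems 5.1 and 5.2 show that the optimal worst-case mean is $\Theta(n\log(1/\sigma))$.

## 6 An example problem

The counterexample of [10] is
$$\begin{array}{ll}\min&2x-y\\ \text{s.t.}&|x-1|+y-\tfrac52\le0,\\ &y-4x-1\le0,\\ &0\le x\le2,\ y\in\{0,\dots,5\}.\end{array}$$
The assignment $y=3$ is infeasible, with $x^y=1$ and $K_1=[-1,1]$. Selecting $\alpha\in K_1$ gives the cut $\alpha(x-1)+y\le5/2$. Together with the linear constraint, this cut removes $y=3$ exactly when $-1/2<\alpha<1$. The cycle in [10] arises from selecting $\alpha=1$ at every visit.

The conic rule selects $\alpha=0$ and needs one visit. With the uniform rule, $N$ cuts fail to remove the assignment with probability $4^{-N}$. A directional rule that uses the directions $1$ and $-1$ needs at most two visits.

This example is easy because infeasibility leaves a positive gap. The heavy tails of section 4 come from feasible assignments, where the cuts must reproduce the optimal value exactly.

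## 7 Conclusions

The selection of subgradients in OA was studied for general convex functions, assuming exactly solved subproblems and Slater's condition in the feasible ones. Selection from each subdifferential alone, as in [10], can be made to work for every problem precisely when $n\le2$. After a random linear perturbation it can be made to work almost surely in every dimension, but a finite mean can be guaranteed only when $n\le3$. Uniform sampling may have an infinite mean even for piecewise linear functions. With directional subgradients, the expected number of visits to an assignment is at most $12n\ln A$.
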